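# Fully Trained PAVE Specifications Retain Intrinsic Differential Privacy at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware dock identifies reusable models through public specifications. The *Parameter Vector* (PAVE) specification is the trained factor $B$ of a low-rank update $BA$, where $A$ is a frozen Gaussian matrix. Lei et al. [2026] proved that $B$ is differentially private without added noise, provided that the gradients accumulated in training do not depend on $A$. This excludes fully adaptive training, including the loss minimizer that defines PAVE. In this paper, we prove noise-free guarantees for adaptive training. First, we determine the exact conditional law of the trained factor and extend their theorem to arbitrary losses, with a sharp change in the degrees of freedom. Second, under stability and non-degeneracy conditions, we obtain $\varepsilon=O(\kappa\gamma\sqrt{rk\log(1/\delta)})$, independently of the layer width. Here $r\ge\log(1/\delta)$ is the rank, $k$ is the output dimension, $\gamma$ is the relative sensitivity of the initial gradient, and $\kappa$ is a condition number. The bound covers strongly convex minimization and preconditioned gradient descent on nonconvex losses. Third, for strongly convex minimization we prove a lower bound that matches in all five parameters. We also show that the specification adds no risk to a release of the adapted weights.

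## 1 Introduction

The learnware paradigm [Zhou, 2016; Zhou and Tan, 2024] lets users find useful models without seeing the developers' data. Each model is submitted with a specification, and the dock matches specifications against user requirements. Specifications are computed from private records and then published, so their privacy has to be established.

PAVE [Shi et al., 2026] draws a Gaussian matrix $A$, minimizes a training loss over updates $BA$, and publishes $B$. Lei et al. [2026] observed that a secret $A$ can make this release differentially private (DP). Their main result, Theorem 3.5, concerns $B=H(D)A^\top$, where $H(D)$ is a $k\times m$ query. If replacing one record changes $H(D)H(D)^\top\succ0$ by a factor within $1\pm\gamma$, the release is $(\varepsilon,\delta)$-DP with

$$
\varepsilon=\frac{rk}{2}\log\frac1{1-\gamma^2}+\log\frac1\delta. \tag{1}
$$

Standard Gaussian accounting improves (1) to $O(\gamma\sqrt{rk\log(1/\delta)}+\gamma\log(1/\delta)+rk\gamma^2)$; see Sheffet [2019], Wei et al. [2023] and Lev et al. [2025] for calculations of this kind. We do not claim that step as new.

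The harder restriction is that $H(D)$ must be independent of $A$. From the second training step onward, gradients are evaluated at weights that depend on $A$, and the release is no longer Gaussian. Composition does not help, because every step reuses the same matrix. For fully adaptive training, Lei et al. therefore recommend clipping and added noise.

In this work, we analyze the trained factor itself. The loss depends only on $BA$, so training selects an update from the row space of $A$ and is unaffected by the basis in which that space is written. This basis remains independent randomness after training. Our contributions are as follows.

- **An exact law.** Given the row space of $A$, a trained factor of rank $k$ is statistically equivalent to a Gaussian sketch with $m-r+k$ columns, for any loss. Hence (1) holds for adaptive training with $r$ replaced by $m-r+k$, and the underlying Rényi bound is attained (Theorem 3.2).
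- **Width-free guarantees.** For smooth losses we recover the rate of a non-adaptive sketch up to conditioning factors. This holds at every width for non-degenerate updates with $k\le r$, and for least squares with any $k$ (Theorem 3.3, our main result). In wide layers it holds for any $k$ and any strongly convex loss with Lipschitz Hessian, and the leading term has no conditioning factor (Theorem 3.5).
- **Limits.** The rate of Theorem 3.3 for minimizers is optimal up to a constant (Theorem 3.6). Without a non-degeneracy or width condition, privacy can fail completely (Proposition 3.7).

## 2 Preliminaries and Methodology

In this section, we describe the trained specification and the class of training rules that we study.

### 2.1 Background of PAVE Specifications

As in the main theorem of Lei et al., we consider one layer and one release. The update is $W=BA\in\mathbb R^{k\times m}$, written in the coordinates of a public $k$-dimensional output subspace. The matrix $A\in\mathbb R^{r\times m}$, with $r\le m$, has i.i.d. $\mathcal N(0,1)$ entries and is kept secret. We write $A^\dagger=A^\top(AA^\top)^{-1}$, and $P=A^\dagger A$ for the projector onto its row space.

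Given a dataset $D=(z_1,\dots,z_n)$ with loss $L_D$, the specification is

$$
B^\star(D,A)=\arg\min_B L_D(BA). \tag{2}
$$

We also consider $J$ steps of preconditioned gradient descent, as used for LoRA by Zhang and Pilanci [2024]:

$$
B_0=0,\qquad B_{j+1}=B_j-\eta\,\nabla L_D(B_jA)\,A^\top(AA^\top)^{-1}. \tag{3}
$$

### 2.2 Formalization of Adaptive Training

**Definition 2.1 (Equivariant rule).** A measurable rule $B(D,A)$ is *equivariant* if $B(D,MA)=B(D,A)M^{-1}$ for every $A$ of rank $r$ and every invertible $M\in\mathbb R^{r\times r}$.

For such a rule, $W=B(D,A)A$ depends only on $(D,P)$. Rule (2) is equivariant if the minimizer is unique, or if ties between minimizing updates are broken using only $(D,P)$. Rule (3) is equivariant by induction, since $(MA)^\dagger=A^\dagger M^{-1}$. Giving the entries of $A$ variance $1/r$, as Lei et al. do, only multiplies an equivariant release by $\sqrt r$.

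Our width-free results use two conditions.

**(L) Smooth layer losses.** The loss has the form

$$
L_D(W)=\Omega(W)+\frac1n\sum_{i=1}^n\phi_{z_i}(WX_{z_i}),\qquad \|X_z\|_F\le1,
$$

where $\Omega$ is data-independent, and $L_D$ and each $\phi_z$ have $\beta$-Lipschitz gradients in Frobenius norm. The columns of $X_z$ are the inputs that record $z$ feeds to the layer. The function $\phi_z$ may contain the rest of the network.

**(S) Stability of the initial gradient.** Let $G_D=\nabla L_D(0)$. For some $\gamma\ge1/n$ and all ordered neighbouring pairs $D\sim D'$,

$$
(G_D-G_{D'})(G_D-G_{D'})^\top\preceq\gamma^2\,G_{D'}G_{D'}^\top .
$$

Neighbours differ in one record. As in Lei et al., all statements refer to a fixed class of admissible datasets.

Condition (S) does not involve $A$. It holds with $\gamma=\max\{\Delta/\sigma,1/n\}$ if $\|G_D-G_{D'}\|_2\le\Delta$ and $\sigma_k(G_D)\ge\sigma$. These are among the sufficient conditions that Lei et al. give for their theorem. With bounded per-example gradients at $W=0$, they yield $\gamma=O(1/n)$.

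## 3 DP Guarantees for Fully Trained Specifications

In this section, we first treat arbitrary losses. We then remove the dependence on the width and establish the limits of the resulting guarantees. Proofs are in Section 7.

**Definition 3.1 (Differential privacy).** An ordered pair $(Y,Y')$ is *$(\varepsilon,\delta)$-close* if $\Pr[Y\in\mathcal S]\le e^\varepsilon\Pr[Y'\in\mathcal S]+\delta$ for all measurable $\mathcal S$. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on every ordered neighbouring pair are $(\varepsilon,\delta)$-close. It is $(2,\rho_2)$-RDP if their Rényi divergence of order 2 is at most $\rho_2$.

**Theorem 3.2 (Exact law and DP for arbitrary losses).** *Let $B$ be equivariant, $k\le r$, and $\nu=m-r+k$. Write $\Sigma_D(P)=WW^\top$. Conditionally on any $P$ with $\Sigma_D(P)\succ0$,*

$$
B(D,A)\overset{d}{=}(YY^\top)^{-1/2}V, \tag{4}
$$

*where $Y$ has $\nu$ i.i.d. $\mathcal N(0,\Sigma_D(P)^{-1})$ columns and $V$ is an independent uniform $k\times r$ matrix with orthonormal rows.*

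*Suppose that $0<\gamma<1$ and that, for every ordered neighbouring pair, almost surely*

$$
0\prec(1-\gamma)\Sigma_{D'}(P)\preceq\Sigma_D(P)\preceq(1+\gamma)\Sigma_{D'}(P). \tag{5}
$$

*Then the joint release $(P,B)$ is $(2,\rho_2)$-RDP and, for every $\delta\in(0,1)$, $(\varepsilon,\delta)$-DP, with*

$$
\rho_2=\frac{\nu k}2\log\frac1{1-\gamma^2},\qquad
\varepsilon=\frac{\nu k\gamma^2}2+\gamma\sqrt{\nu k\log\tfrac1\delta}+\gamma\log\tfrac1\delta .
$$

*Some equivariant rule satisfying (5) attains $\rho_2$, even when only $B$ is released.*

Thus covariance stability still implies privacy when the query depends on the row space of $A$, and that row space may even be published. By the last assertion, however, (5) alone cannot give a bound independent of $m$. Conditions (L) and (S) make such a bound possible.

For general losses we use one more condition. Let $\ell=\|W\|_F$ for rule (2), and let $\ell=\sum_{j<J}\|(B_{j+1}-B_j)A\|_F$ for rule (3).

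**(N) Non-degeneracy.** There are $\chi\ge1$ and $\delta_0<1$ such that, for every admissible $D$,

$$
\Pr\big[\,0<\ell\le\chi\sqrt k\,\sigma_k(W)\,\big]\ge1-\delta_0 .
$$

This is the counterpart of the bound that Lei et al. place on the condition number of their query. It requires $k\le r$.

**Theorem 3.3 (Width-free intrinsic DP).** *Assume (L), (S), and one of the following.*

*(a) **Strongly convex losses.** Each $L_D$ is $\mu$-strongly convex, the release is (2), and (N) holds. Set $\kappa=\beta/\mu$.*

*(b) **Possibly nonconvex losses.** The release is $B_J$ from (3), and (N) holds. Set $\kappa=(1+2\eta\beta)^J$.*

*(c) **Least squares, any $k$.** We have $\Omega(W)=\frac12\operatorname{tr}(WK_0W^\top)$ with $K_0$ symmetric, and $\phi_z(Y)=\frac{c_z}2\|Y\|_F^2-\langle Y_z,Y\rangle$. Each $L_D$ is $\mu$-strongly convex and the release is (2). Set $\kappa=\beta/\mu$, $\chi=1$ and $\delta_0=0$.*

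*Suppose that $\kappa\chi\gamma\sqrt k\le1/40$. For $\delta\in(0,1)$, put*

$$
t=\log(7/\delta),\qquad a=24\,\kappa\chi\gamma\sqrt k\,\big(\sqrt r+\sqrt{2t}\big).
$$

*Then, for every $m\ge r$, the release is $(\varepsilon,\delta+\delta_0)$-DP with*

$$
\varepsilon=8a\sqrt t+10a^2 . \tag{6}
$$

*In particular, $\varepsilon=O(\kappa\chi\gamma\sqrt{rk\log(1/\delta)})$ if $1\le\log(1/\delta)\le r$ and $\kappa\chi\gamma\sqrt{rk}\le1$.*

**Remark 3.4.**

**No curvature restriction.** For any fixed $\kappa$ and $\chi$, the bound is $O(1/n)$ whenever $\gamma=O(1/n)$. No noise is added and the objective is not randomized.

**Single outputs.** If $k=1$ and $G_D\ne0$, then (N) holds automatically in case (a), with $\chi=1$ and $\delta_0=0$. For logistic regression with $\Omega(W)=\frac\mu2\|W\|_F^2$ and $\|G_D\|\ge\sigma$, one can take $\kappa=1+1/(4\mu)$ and $\gamma=1/(n\sigma)$.

**The Gaussian sketch as a limit.** For an average-type query $H(D)$, take $L_D(W)=\frac12\|W\|_F^2-\langle H(D),W\rangle$ in case (c). Then $B^\star=H(D)A^\dagger$. As zero columns are appended to $H(D)$, the rescaled release $mB^\star$ converges in law to the mechanism of Lei et al.

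In wide layers, condition (N) and the restriction $k\le r$ can both be dropped.

**Theorem 3.5 (Wide layers with any output dimension).** *There is an absolute constant $c$ with the following property. Assume (L) and (S) with $\gamma\le1/6$, and let $\Omega$ and all $\phi_z$ be $C^2$. Let each $L_D$ be $\mu$-strongly convex with $\omega$-Lipschitz Hessian, and let the $k$ singular values of each $G_D$ lie in $[\sigma,\chi_0\sigma]$, where $\sigma>0$. For $\delta\in(0,1)$, put*

$$
\kappa=\beta/\mu,\qquad t=\log(7/\delta),\qquad w=\sqrt{rk}+\sqrt{2t},\qquad \theta=\kappa\chi_0w/\sqrt m .
$$

*If $\theta(1+\omega\sigma/\beta^2)\le1/c$, then (2) is $(\varepsilon,\delta)$-DP with*

$$
\varepsilon=3\gamma\big(\sqrt{rkt}+t\big)+9rk\gamma^2+c\,\theta\gamma w^2 .
$$

With the other parameters fixed, the last term vanishes as $m\to\infty$. What remains is the rate of a non-adaptive sketch. At moderate width, by contrast, the factor $\kappa$ is necessary.

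**Theorem 3.6 (Matching lower bound).** *Let $k\le r/4$, $\kappa\ge1$, $42\le\log(1/\delta)\le r/150$, and $\delta^{1/4}\le\kappa\gamma\sqrt{rk}\le1$. For $m=2r$ and all large $n$, there is a family of losses satisfying (L), (S) and case (a), with $\chi=7$ and $\delta_0\le\delta$, such that (2) is $(\varepsilon,\delta)$-DP only if*

$$
\varepsilon\ge10^{-5}\,\kappa\gamma\sqrt{rk\log(1/\delta)} .
$$

*For $\kappa=1$, the same bound holds for a family in case (c) at every $m\ge2r$.*

**Proposition 3.7 (A stable initial gradient is not enough).** *Let $2\le k\le m$, $r\le m$, $\gamma>0$, $\delta<1$ and $n\ge1/\gamma$. There is a family of strongly convex losses with $\kappa=2$, Lipschitz Hessians and $G_D$ of rank $k$, satisfying (L) and (S), for which (2) is not $(\varepsilon,\delta)$-DP for any finite $\varepsilon$.*

Thus neither (N) in Theorem 3.3(a) nor the width condition in Theorem 3.5 can simply be deleted.

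**Inexact solvers.** Ordinary gradient descent on $B$ is not equivariant, but for strongly convex losses it converges linearly to (2). Rounding transfers our guarantees to any sufficiently accurate solver.

**Proposition 3.8 (Rounded approximate solutions).** *Let $B$ be equivariant and $(\varepsilon,\delta)$-DP. Suppose that, on every admissible dataset, a solver returns $\widehat B$ within $\tau$ of $B$ entrywise with probability at least $1-\delta_1$. Then rounding the entries of $\widehat B$ to the nearest multiples of $h>0$ is $(\varepsilon,\delta')$-DP, where*

$$
\delta'=\delta+(1+e^\varepsilon)\big(\delta_1+14\,rk\sqrt{rm}\,\tau/h\big).
$$

## 4 Risk Analysis

We now apply these results to the two risks defined by Lei et al. *Disclosure risk* is the advantage that an attacker gains from the specification beyond side information. *Amplification risk* is the advantage gained beyond the released model.

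### 4.1 Disclosure Risk of the Trained Specification

Lei et al. [2026, Lemma 4.1] show that a release which is conditionally $(\varepsilon,\delta)$-DP given a baseline view raises the optimal advantage in distinguishing neighbours by at most $e^\varepsilon-1+\delta$. With (1), this quantity is at least $1/\delta+\delta-1\ge1$, so it gives no restriction.

With (6) and fixed public side information, the disclosure risk is $O(a\sqrt t+\delta+\delta_0)$ whenever $a\sqrt t\le1$. If $\gamma$ and $\delta_0$ are $O(1/n)$ and $r,k,\kappa,\chi$ are fixed, then choosing $\delta=1/n$ gives risk $O(\log n/n)$.

### 4.2 Specification-Side Amplification Risk

The same bound applies to a model trained independently of $A$, provided our hypotheses hold for each fixed value of that model. If the released model is the adapted network itself, we have an exact result.

**Theorem 4.1 (No amplification beyond the adapted weights).** *For every equivariant rule and all $k,r,m$ with $r\le m$, the conditional law of $B$ given $(D,W)$ depends only on $WW^\top$. An attacker who sees $W=BA$ can therefore simulate $B$, and the amplification risk is zero.*

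This theorem does not assert that $W$ is private.

### 4.3 Privacy–Utility Trade-off

Theorems 3.2, 3.3 and 3.5 analyze the trained factor as it is, so they do not alter any similarity score. The trade-off lies in the choice of $r$, $k$ and regularization. For fixed $\chi$ and $\gamma=O(1/n)$, a sample size of order $\kappa\sqrt{rk\log(1/\delta)}/\varepsilon$ suffices when $\varepsilon\le1\le\log(1/\delta)\le r$. A larger specification therefore needs more data at a square-root rate. We have not optimized numerical constants.

## 5 Related Work

The closest work is Lei et al. [2026], whose secret-factor setting and risk definitions we adopt. Privacy of Gaussian sketches goes back to Blocki et al. [2012]. It was sharpened by Sheffet [2019] and Lev et al. [2025], and Wei et al. [2023] give exact privacy profiles for Gaussian pairs. These analyses fix the query before drawing the sketch. Sheffet also proves privacy of deliberate inverse-Wishart sampling. Theorem 3.2 shows that training itself produces this law, using a classical Wishart identity [Muirhead, 1982].

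Hu et al. [2026] show that matrix-valued expanded LoRA updates are not generally private without noise. We release only $B$. Invariance under reparametrization of the LoRA factors is well known in optimization [Zhang and Pilanci, 2024; Yen et al., 2025], and Wang and Zhang [2026] use it to design additive noise. In our analysis it supplies the randomness. Arora et al. [2022] also train on random projections, but obtain privacy from added noise.

Our change of variables in Theorem 3.5 follows the method of objective perturbation [Chaudhuri et al., 2011; Kifer et al., 2012], which Watkins and Arora [2026] extend to finite iterates. Cortild and Cartis [2026] protect the gradient at a reference point first and the remaining curvature second, by adding Gaussian and Wishart terms to the objective. Our proofs make a similar division, but both parts use the frozen factor that PAVE already draws.

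## 6 Concluding Remarks

We have shown that the intrinsic privacy of PAVE survives fully adaptive training, and we have determined its worst-case rate for strongly convex minimization under bounded $\chi$. Several questions remain open. Our results do not cover unpreconditioned optimizers stopped far from convergence, joint training of several layers, or several releases that share one $A$. We also do not know whether the factor $\chi$, or the exponential factor in case (b), can be improved.

## Ethical Statement

This work is theoretical and uses no personal data. Its guarantees apply only to admissible datasets and require that $A$ and its seed remain secret.

## References

R. Arora, R. Bassily, C. Guzmán, M. Menart, and E. Ullah. Differentially private generalized linear models revisited. arXiv:2205.03014, 2022.

J. Blocki, A. Blum, A. Datta, and O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. In *FOCS*, 2012.

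K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 12, 2011.

D. Cortild and C. Cartis. Quadratic objective perturbation: Curvature-based differential privacy. arXiv:2605.05905, 2026.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Y. Hu, J. Düngler, B. Schölkopf, and A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

D. Kifer, A. Smith, and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. In *COLT*, 2012.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5), 2000.

H.-Y. Lei, J.-H. Wu, Z.-H. Tan, and Z.-H. Zhou. PAVE specifications of learnwares yield intrinsic privacy-preserving capabilities. 2026.

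O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, and A. C. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603, 2025.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

O. Sheffet. Old techniques in differentially private linear regression. In *ALT*, 2019. Earlier version: arXiv:1507.00056.

H.-Y. Shi, Z.-H. Tan, Z.-C. Zhao, Y. Yu, and Z.-H. Zhou. A study on PAVE specification for learnware. In *ICLR*, 2026.

S. Wang and X. Zhang. PRISM: Gauge-invariant tangent-space differentially private LoRA. arXiv:2606.00944, 2026.

A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.

Y. Wei, Y. Lu, M. Magdon-Ismail, and V. Zikas. The normal distributions indistinguishability spectrum and its application to privacy-preserving machine learning. arXiv:2309.01243, 2023.

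J.-N. Yen et al. LoRA done RITE: Robust invariant transformation equilibration for LoRA optimization. In *ICLR*, 2025.

F. Zhang and M. Pilanci. Riemannian preconditioned LoRA for fine-tuning foundation models. In *ICML*, 2024.

Z.-H. Zhou. Learnware: On the future of machine learning. *Frontiers of Computer Science*, 10(4), 2016.

Z.-H. Zhou and Z.-H. Tan. Learnware: Small models do big. *Science China Information Sciences*, 67(1), 2024.

## 7 Proofs

We begin with standard facts about Gaussian matrices. We then prove the exact law, the two width-free guarantees, the negative results, and the rounding bound.

### 7.1 Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_i$ for the $i$-th largest singular value, and $\dagger$ for the pseudoinverse. Linear maps between matrix spaces carry the operator norm induced by $\|\cdot\|_F$. The law of $YY^\top$, where $Y$ has $\nu$ i.i.d. $\mathcal N(0,\Sigma)$ columns in $\mathbb R^k$, is $\mathcal W_k(\nu,\Sigma)$. The symbol $\lesssim$ hides an absolute constant.

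### 7.2 Auxiliary Facts on Gaussian Matrices

**(F1)** Let $Z$ be a $p\times d$ standard Gaussian matrix. Each of the following fails with probability at most $e^{-t}$:

- $\|Z\|_2\le\sqrt d+\sqrt p+\sqrt{2t}$;
- $\sigma_p(Z)\ge\sqrt d-\sqrt p-\sqrt{2t}$, if $p\le d$;
- $\|ZX\|_F\le\sqrt p\,\|X\|_F+\sqrt{2t}\,\|X\|_2$, for a fixed $X$.

The first two are Theorem II.13 of Davidson and Szarek [2001]. The third is Gaussian concentration for Lipschitz functions.

**(F2)** If $S\sim\mathcal W_r(m,I)$ with $m\ge r$, and $C\in\mathbb R^{k\times r}$ has rank $k$, then $(CS^{-1}C^\top)^{-1}\sim\mathcal W_k(m-r+k,(CC^\top)^{-1})$ [Muirhead, 1982, Theorem 3.2.11].

**(F3)** For $d\ge k$, the determinant of a $\mathcal W_k(d,I)$ matrix is distributed as a product of independent chi-squared variables with $d,d-1,\dots,d-k+1$ degrees of freedom [Muirhead, 1982, Theorem 3.2.15].

We also use that closeness is preserved when the same randomized map is applied to both members of a pair.

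### 7.3 Gaussian Divergence Calculations

The next lemma is a standard privacy-loss calculation.

**Lemma 7.1.** *Let $t>0$.*

*(i) Let $\Sigma,\Sigma'\succ0$, and suppose that the eigenvalues $\lambda_i$ of $\Sigma'^{-1}\Sigma$ are at least $1/2$. Samples of size $\nu$ from $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ are $(\varepsilon,e^{-t})$-close with*

$$
\varepsilon=\tfrac\nu2\|\lambda-1\|_2^2+\sqrt{\nu t}\,\|\lambda-1\|_2+t\|\lambda-1\|_\infty .
$$

*(ii) Let $Z$ be standard Gaussian with $\nu$ rows, and let $\|E\|_2\le1/5$. Then $(Z(I+E),Z)$ is $(\varepsilon,e^{-t})$-close with*

$$
\varepsilon=\tfrac92\nu\|E\|_F^2+3\sqrt{\nu t}\,\|E\|_F+3t\|E\|_2 .
$$

*Proof.* Under the first law in (i), the log-likelihood ratio is distributed as

$$
\frac\nu2\sum_i(\lambda_i-1-\log\lambda_i)+\frac12\sum_i\sum_{j=1}^\nu(\lambda_i-1)(g_{ij}^2-1),
$$

with i.i.d. standard normal $g_{ij}$. For $\lambda\ge1/2$ we have $\lambda-1-\log\lambda\le(\lambda-1)^2$. For $|s|<1/2$ we have $\log\mathbb E e^{s(g^2-1)}\le s^2/(1-2|s|)$. By the Chernoff argument of Laurent and Massart [2000, Lemma 1], the second term exceeds $\sqrt{\nu t}\|\lambda-1\|_2+t\|\lambda-1\|_\infty$ with probability at most $e^{-t}$. Outside that event the likelihood ratio is at most $e^\varepsilon$, which proves (i).

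For (ii), the row covariance $\Sigma=(I+E)^\top(I+E)$ satisfies $\Sigma\succeq\frac{16}{25}I$, and $\|\Sigma-I\|\le3\|E\|$ in both norms. Apply (i). $\square$

### 7.4 Proof of the Exact Law and of Zero Amplification

Fix a measurable choice of $Q=Q(P)\in\mathbb R^{r\times m}$ with $QQ^\top=I$ and $Q^\top Q=P$. Write $A=MQ$.

**Lemma 7.2 (The basis is independent of the row space).** *We have $M=OS^{1/2}$, where $O$ is Haar orthogonal, $S\sim\mathcal W_r(m,I)$, and $O,S,P$ are independent. For fixed invertible $F$ and an independent $m\times r$ standard Gaussian $Z$,*

$$
MF\overset d=O\big((ZF)^\top ZF\big)^{1/2}. \tag{7}
$$

*In particular, the law of $M$ is invariant under orthogonal multiplication on either side.*

*Proof.* Write $A=(AA^\top)^{1/2}\widetilde Q$. Right-orthogonal invariance of $A$ shows that $\widetilde Q$ is uniform among matrices with orthonormal rows and independent of $AA^\top$. Left-orthogonal invariance of $\widetilde Q$ then gives $\widetilde Q=OQ(P)$, with $O$ Haar and independent of $(P,AA^\top)$.

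Put $S=O^\top AA^\top O$. Its law given $(O,P)$ is $\mathcal W_r(m,I)$, and $M=OS^{1/2}$. For (7), take the polar decomposition of $S^{1/2}F$ and absorb its orthogonal factor into $O$. $\square$

For an equivariant rule it follows that

$$
B(D,A)=CM^{-1},\qquad W=CQ,\qquad\text{where } C=B(D,Q). \tag{8}
$$

The matrix $C$ is determined by $(D,P)$, so it is independent of $M$.

*Proof of Theorem 3.2.* Condition on $P$. By (8), $B=CS^{-1/2}O^\top$ and $CC^\top=\Sigma_D(P)$. Fact (F2) gives $(BB^\top)^{-1}\sim\mathcal W_k(\nu,\Sigma_D(P)^{-1})$. The Haar factor makes $(BB^\top)^{-1/2}B$ uniform and independent of $BB^\top$. This proves (4).

The statistic $YY^\top$ is sufficient for the covariance of $Y$ and can be recovered from (4). Hence the conditional divergences of $B$ equal those of $Y$. By (5), applied in both orders, the relative eigenvalues $\lambda_i$ of the two covariances of $Y$ lie in $[1/(1+\gamma),1+\gamma]$. Lemma 7.1(i) gives the stated $\varepsilon$. A Gaussian integral gives the order-2 divergence

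$$
\frac\nu2\sum_{i=1}^k\log\frac1{1-(\lambda_i-1)^2}\le\rho_2 .
$$

The law of $P$ does not depend on the data, so averaging over $P$ preserves both bounds.

For equality, let $Q_k$ consist of the first $k$ rows of $Q(P)$, and take $B(D,A)=s_DQ_kA^\dagger$ with $s_D^2\in\{1,1+\gamma\}$. This rule is equivariant, and $\Sigma_D=s_D^2I$ satisfies (5). By (4), $B$ is independent of $P$. For neighbours with $s_D^2=1$ and $s_{D'}^2=1+\gamma$, every $\lambda_i$ equals $1+\gamma$. $\square$

*Proof of Theorem 4.1.* Since $W$ has rank at most $r$, we can choose $\bar C\in\mathbb R^{k\times r}$ as a measurable function of $WW^\top$ with $\bar C\bar C^\top=WW^\top$. Given $(D,P)$, we have $C=\bar CO'$ for a fixed orthogonal $O'$. By Lemma 7.2, $CM^{-1}\overset d=\bar CM^{-1}$. The latter law depends only on $WW^\top$. $\square$

**Lemma 7.3 (Absorbing a right multiplication).** *Let $C\in\mathbb R^{k\times r}$ and $N\in\mathbb R^{r\times r}$ be fixed, with $\|N\|_F\le\zeta\le1/5$. Then $(CM^{-1},C(I+N)M^{-1})$ is $(\varepsilon,e^{-t})$-close with $\varepsilon=\frac92m\zeta^2+3\zeta\sqrt{mt}+3\zeta t$.*

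*Proof.* Apply Lemma 7.1(ii) to $(Z(I+N),Z)$, and multiply both members on the right by $(I+N)^{-1}$. By (7), the pair $(M,M(I+N)^{-1})$ is a post-processing of the result. Finally, apply $Y\mapsto CY^{-1}$. $\square$

### 7.5 Aligning the Initial Gradients

Fix $D\sim D'$. Let $X$ and $X'$ be the layer inputs of the two records in which they differ. Define

$$
E^\top=G_{D'}^\dagger(G_D-G_{D'}),\qquad T=I+E .
$$

Condition (S) puts the range of $G_D-G_{D'}$ inside that of $G_{D'}$. It also gives $E^\top E\preceq\gamma^2G_{D'}^\dagger G_{D'}\preceq\gamma^2I$. Since $E$ has rank at most $k$,

$$
G_{D'}T^\top=G_D,\qquad\|E\|_2\le\gamma,\qquad\|E\|_F\le\gamma\sqrt k . \tag{9}
$$

The matrix $T$ is deterministic and is used only in the analysis.

**Lemma 7.4 (Cost of alignment).** *Let $\gamma\le1/6$. If $(B(D,A),B(D',AT))$ is $(\varepsilon',\delta')$-close, then $(B(D,A),B(D',A))$ is $(\varepsilon,\delta'+e^{-t})$-close with*

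$$
\varepsilon=2\varepsilon'+9rk\gamma^2+3\gamma\big(\sqrt{rkt}+t\big).
$$

*Proof.* Apply Lemma 7.1(ii) to $(AT,A)$ with $t+\varepsilon'$ in place of $t$, and post-process by $B(D',\cdot)$. The resulting pair is $(\varepsilon_1,e^{-t-\varepsilon'})$-close with

$$
\varepsilon_1\le\tfrac92rk\gamma^2+3\gamma\big(\sqrt{rkt}+t\big)+3\gamma\sqrt{rk\varepsilon'}+3\gamma\varepsilon' .
$$

We have $3\gamma\sqrt{rk\varepsilon'}\le\frac92rk\gamma^2+\frac12\varepsilon'$ and $3\gamma\varepsilon'\le\frac12\varepsilon'$. Chaining the two closeness inequalities gives the parameters $\varepsilon'+\varepsilon_1\le\varepsilon$ and $\delta'+e^{\varepsilon'}e^{-t-\varepsilon'}$. $\square$

### 7.6 Proof of the Width-Free Guarantee

We prove Theorem 3.3. Lemma 7.3 costs a factor $\sqrt m$. We show that, after alignment, the two trained factors differ by a relative amount of order $1/\sqrt m$, which cancels it. Put

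$$
u=\sqrt r+\sqrt{2t},\qquad q=\min\{1,3u/\sqrt m\},\qquad\xi=\kappa\chi\gamma\sqrt k .
$$

Then $\gamma\le\xi\le1/40$ and $a=24\xi u$. Let $C=B(D,Q)$ and $\widetilde C=B(D',QT)$. By equivariance,

$$
B(D,A)=CM^{-1},\qquad B(D',AT)=\widetilde CM^{-1}. \tag{10}
$$

**Step 1: the row space sees little of the change.** We claim that, with probability at least $1-4e^{-t}$,

$$
\|QX\|_F,\ \|QX'\|_F\le q
\quad\text{and}\quad
\begin{cases}\|QE\|_2\le\gamma q&\text{in cases (a), (b)},\\ \|QE\|_F\le\gamma q\sqrt k&\text{in case (c)}.\end{cases} \tag{11}
$$

This is immediate if $q=1$. Otherwise $\sqrt m>3u$, and four applications of (F1) give the following.

- $\sigma_r(A)\ge\frac23\sqrt m$.
- $\|AX\|_F\le u$ and $\|AX'\|_F\le u$.
- In cases (a) and (b), $\|AE\|_2\le\gamma(\sqrt r+\sqrt k+\sqrt{2t})\le2\gamma u$. Here we restrict $A$ to the range of $E$ and use $k\le r$. In case (c), $\|AE\|_F\le\gamma\sqrt k\,u$.

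Since $Q=M^{-1}A$ and $\|M^{-1}\|_2=1/\sigma_r(A)$, the claim follows.

Fix a row space $P$ satisfying (11). In cases (a) and (b), require also the event in (N) for $D$. All these events depend only on $P$.

**Step 2: the aligned losses have close gradients.** Define $f(Y)=L_D(YQ)$ and $\tilde f(Y)=L_{D'}(YQT)$. In cases (a) and (b), we claim that

$$
\|\nabla\tilde f(Y)-\nabla f(Y)\|_F\le5\beta\gamma q\,\|Y\|_F\qquad\text{for all }Y. \tag{12}
$$

Let $\Delta_D(W)=\nabla L_D(W)-G_D$. The initial gradients cancel by (9), so

$$
\begin{aligned}
\nabla\tilde f(Y)-\nabla f(Y)={}&\Delta_{D'}(YQT)(QE)^\top\\
&+[\Delta_{D'}(YQT)-\Delta_{D'}(YQ)]Q^\top\\
&+[\Delta_{D'}(YQ)-\Delta_D(YQ)]Q^\top .
\end{aligned}
$$

By smoothness and (11), the first two terms have norms at most $(1+\gamma)\beta\gamma q\|Y\|_F$ and $\beta\gamma q\|Y\|_F$. The third is a difference of two terms of the form

$$
\tfrac1n[\nabla\phi_z(YQX_z)-\nabla\phi_z(0)](QX_z)^\top ,\qquad X_z\in\{X,X'\}.
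$$

Each has norm at most $\beta q^2\|Y\|_F/n\le\beta\gamma q\|Y\|_F$. Summing proves (12).

**Step 3: the trained factors differ by a small right multiplication.** We show that

$$
\widetilde C=C(I+N)\quad\text{for some }N\text{ with}\quad\|N\|_F\le8\xi q. \tag{13}
$$

*Case (a).* The function $\tilde f$ is $\mu(1-\gamma)^2$-strongly convex, and $\nabla f(C)=0=\nabla\tilde f(\widetilde C)$. By (12),

$$
\|\widetilde C-C\|_F\le\frac{5\beta\gamma q\|C\|_F}{\mu(1-\gamma)^2}\le8\kappa\gamma q\,\ell .
$$

*Case (b).* Let $\Pi=(QTT^\top Q^\top)^{-1}$. The two runs start at zero and satisfy

$$
C_{j+1}=C_j-\eta\nabla f(C_j),\qquad\widetilde C_{j+1}=\widetilde C_j-\eta\nabla\tilde f(\widetilde C_j)\Pi .
$$

The singular values of $QT$ lie in $[1-\gamma q,1+\gamma q]$. Hence $\|\Pi-I\|_2\le3\gamma q$ and $(1+\gamma)^2\|\Pi\|_2\le2$, and $\nabla\tilde f$ is $\beta(1+\gamma)^2$-Lipschitz. The difference of the two search directions is

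$$
[\nabla\tilde f(\widetilde C_j)-\nabla\tilde f(C_j)]\Pi+[\nabla\tilde f(C_j)-\nabla f(C_j)]\Pi+\nabla f(C_j)(\Pi-I).
$$

Put $d_j=\|\widetilde C_j-C_j\|_F$. Using (12) and $\|C_j\|_F\le\ell$, we get

$$
d_{j+1}\le(1+2\eta\beta)d_j+10\eta\beta\gamma q\,\ell+3\gamma q\|C_{j+1}-C_j\|_F .
$$

Since $\sum_j\|C_{j+1}-C_j\|_F=\ell$, unrolling gives $d_J\le5(\kappa-1)\gamma q\ell+3\kappa\gamma q\ell\le8\kappa\gamma q\ell$.

In both cases, (N) gives $\sigma_k(C)\ge\ell/(\chi\sqrt k)>0$. So $CC^\dagger=I_k$, and $N=C^\dagger(\widetilde C-C)$ satisfies (13).

*Case (c).* Write $L_D(W)=\frac12\operatorname{tr}(WK_DW^\top)+\langle G_D,W\rangle$, where $\mu I\preceq K_D\preceq\beta I$. Put $K_1=QK_DQ^\top$ and $K_2=QTK_{D'}T^\top Q^\top$. By (9),

$$
C=-G_DQ^\top K_1^{-1},\qquad\widetilde C=-G_DQ^\top K_2^{-1}.
$$

Thus $\widetilde C=C(I+N)$ with $N=(K_1-K_2)K_2^{-1}$, whatever the rank of $C$. Since $|c_z|\le\beta$,

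$$
\|K_1-K_2\|_F\le(2+\gamma)\beta\|QE\|_F+\frac\beta n\big(\|QX\|_F^2+\|QX'\|_F^2\big)\le5\beta\gamma q\sqrt k .
$$

Together with $K_2\succeq\mu(1-\gamma)^2I$, this proves (13).

**Step 4: accounting.** Given $P$, the matrices $C$ and $N$ are fixed and $M$ keeps its law. Apply Lemma 7.3 to (10) with $\zeta=8\xi q\le1/5$. We have $\zeta\sqrt m\le a$ and $3\zeta t\le24\xi t\le a\sqrt{t/2}$. Averaging over $P$, the pair in (10) is $(\varepsilon',5e^{-t}+\delta_0)$-close with

$$
\varepsilon'=\tfrac92a^2+\tfrac{15}4a\sqrt t .
$$

Finally, $\gamma(\sqrt{rk}+\sqrt t)\le a/24$. Lemma 7.4 gives the parameters

$$
2\varepsilon'+\frac{a^2}{64}+\frac{a\sqrt t}8\le10a^2+8a\sqrt t
\qquad\text{and}\qquad 6e^{-t}+\delta_0\le\delta+\delta_0 .
$$

The ordered pair $D\sim D'$ was arbitrary, so the theorem follows. $\square$

### 7.7 Proof of the Wide-Layer Guarantee

We prove Theorem 3.5, keeping $T$ from (9). The implicit constants below do not depend on $c$, which we take sufficiently large. Note that $w/\sqrt m\le\theta\le1/c$.

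**Step 1: conditioning.** Write $G_D=\bar GR$, where $R\in\mathbb R^{k\times m}$ has orthonormal rows and $\bar G$ is $k\times k$. Decompose

$$
A=A(Z):=A_0+ZR,\qquad Z=AR^\top,\qquad A_0=A(I-R^\top R).
$$

Then $Z$ is standard Gaussian and independent of $A_0$. By (F1), with probability at least $1-5e^{-t}$, the singular values of $A_0$ are within $2w$ of $\sqrt m$, and

$$
\|A_0E\|_F\le\gamma w,\qquad\|A_0X\|_F,\ \|A_0X'\|_F\le w .
$$

Fix such an $A_0$. For $\|Z\|_F\le2w$, both $A(Z)$ and $A(Z)T$ have singular values in $[\sqrt m/2,2\sqrt m]$. Also $\|A(Z)E\|_F\le3\gamma w$ and $\|A(Z)X\|_F,\|A(Z)X'\|_F\le3w$.

Let $B(Z)=B^\star(D,A(Z))$ and $\widetilde B(Z)=B^\star(D',A(Z)T)$. Define $\Gamma_D(B,A)=(\nabla L_D(BA)-G_D)A^\top$. By (9), the two minimizers are characterized by

$$
\bar GZ^\top+\Gamma_D(B,A(Z))=0,\qquad\bar GZ^\top+\Gamma_{D'}(\widetilde B,A(Z)T)=0. \tag{14}
$$

For $\|Z\|_F\le2w$, both objectives are $\mu m/4$-strongly convex. Their minimizers therefore have Frobenius norm at most $b=8\chi_0\sigma w/(\mu m)$. We will use

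$$
\beta b\sqrt m=8\theta\sigma,\qquad\omega b\sqrt m\le\beta .
$$

**Step 2: derivative bounds.** With $\mathcal H=\nabla^2L_D(BA)$,

$$
\partial_B\Gamma_D[\dot B]=\mathcal H[\dot BA]A^\top,\qquad
\partial_A\Gamma_D[\dot A]=\mathcal H[B\dot A]A^\top+(\nabla L_D(BA)-G_D)\dot A^\top .
$$

On the convex set $\{\|B\|_F\le b,\ \|A\|_2\le2\sqrt m\}$, the following hold for either dataset.

1. $\|\partial_A\Gamma\|\le4\beta b\sqrt m=32\theta\sigma$.
2. $\partial_B\Gamma$ is Lipschitz in $A$ with constant $4\omega bm+4\beta\sqrt m\le8\beta\sqrt m$.
3. $\partial_A\Gamma$ is Lipschitz in $A$ with constant $2\omega b^2\sqrt m+2\beta b\le4\beta b$.

The difference $\Xi=\Gamma_{D'}-\Gamma_D$ consists of two terms $\pm\frac1n[\nabla\phi_z(BAX_z)-\nabla\phi_z(0)](AX_z)^\top$. Since $1/n\le\gamma$, at $A=A(Z)$ we have

$$
\|\Xi\|_F\lesssim\gamma\beta bw^2,\qquad\|\partial_B\Xi\|\lesssim\gamma\beta w^2,\qquad\|\partial_A\Xi\|\lesssim\gamma\beta bw. \tag{15}
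$$

**Step 3: matching the outputs.** Fix $\|Z\|_F<w$ and $B=B(Z)$. By bound 1, the map

$$
Z'\longmapsto-\big(\bar G^{-1}\Gamma_{D'}(B,A(Z')T)\big)^\top
$$

is $64\theta$-Lipschitz on $\{\|Z'\|_F\le2w\}$. By (14), bound 1 and (15), it moves the point $Z$ by at most

$$
\sigma^{-1}\|\Gamma_{D'}(B,A(Z)T)-\Gamma_D(B,A(Z))\|_F\lesssim\theta\gamma w .
$$

For large $c$, it is therefore a contraction of the closed ball of radius $w$ about $Z$. Its fixed point $Z'=\Theta(Z)$ satisfies

$$
\widetilde B(\Theta(Z))=B(Z),\qquad\|\Theta(Z)-Z\|_F\lesssim\theta\gamma w. \tag{16}
$$

The map $\Theta$ is injective. Indeed, $\Theta(Z)$ determines $B$ by (16). Given $B$, bound 1 shows that the first equation in (14) has at most one solution with $\|Z\|_F\le2w$.

**Step 4: the Jacobian.** Let $\mathcal U,\mathcal V$ be the derivatives in $B$ and in $Z$ of the first left-hand side of (14), at $(B,Z)$. Let $\mathcal U',\mathcal V'$ be those of the second, at $(B,Z')$. Thus

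$$
\mathcal V[\dot Z]=\bar G\dot Z^\top+\partial_A\Gamma_D[\dot ZR],\qquad
\mathcal V'[\dot Z]=\bar G\dot Z^\top+\partial_A\Gamma_{D'}[\dot ZRT].
$$

Strong convexity gives $\|\mathcal U^{-1}\|\le4/(\mu m)$, and bound 1 gives $\|\mathcal V'^{-1}\|\le2/\sigma$. By the implicit function theorem, $\Theta$ is $C^1$, with derivative

$$
d\Theta=\mathcal V'^{-1}\mathcal U'\mathcal U^{-1}\mathcal V .
$$

We have $\|A(Z')T-A(Z)\|_F\lesssim\gamma w$. Bounds 1–3 and (15) now yield

$$
\|\mathcal U'-\mathcal U\|\lesssim\beta\sqrt m\,\gamma w,\qquad
\|\mathcal V'-\mathcal V\|\lesssim\gamma\theta\sigma+\gamma\beta bw\lesssim\gamma\theta\sigma .
$$

So $\mathcal U'\mathcal U^{-1}$ and $\mathcal V'^{-1}\mathcal V$ are each within $O(\theta\gamma)$ of the identity, on spaces of dimension $rk$. Hence $\big|\log|\det d\Theta|\big|\lesssim rk\theta\gamma\le\theta\gamma w^2$.

**Step 5: accounting.** By (16), $\big|\|\Theta(Z)\|_F^2-\|Z\|_F^2\big|\lesssim\theta\gamma w^2$. On $\{\|Z\|_F<w\}$, the standard Gaussian density $\varphi$ therefore satisfies

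$$
\varphi(Z)\le e^{\varepsilon'}\varphi(\Theta(Z))\,|\det d\Theta(Z)|,\qquad\varepsilon'\lesssim\theta\gamma w^2 .
$$

A change of variables gives $\Pr[B(Z)\in\mathcal S,\ \|Z\|_F<w]\le e^{\varepsilon'}\Pr[\widetilde B(Z)\in\mathcal S]$. Also $\Pr[\|Z\|_F\ge w]\le e^{-t}$. Averaging over $A_0$, the pair $(B^\star(D,A),B^\star(D',AT))$ is $(\varepsilon',6e^{-t})$-close. Lemma 7.4 completes the proof. $\square$

### 7.8 Proofs of the Negative Results

Both results use one construction. Records are bits, and $|D|$ is the number of ones. Fix $R\in\mathbb R^{k\times m}$ with orthonormal rows. Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\psi''(x)=\min\{x,1\}$ for $x\ge0$, so that $\psi'(1)=1/2$. For $p>0$ and a matrix $F_D$ affine in $|D|$, set

$$
L_D(W)=\tfrac12\|W\|_F^2-\langle F_D,W\rangle+(\kappa-1)p^2k\,\psi\Big(1-\frac{\langle W,R\rangle}{pk}\Big).
$$

This loss is 1-strongly convex and $\kappa$-smooth, and has a Lipschitz Hessian. It satisfies (L) with linear $\phi_z$ and $X_z=I/\sqrt m$. Its initial gradient is

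$$
G_D=-F_D-\tfrac12(\kappa-1)pR .
$$

Stationarity within the row space gives

$$
W=(F_D+\vartheta R)P\quad\text{for some }\vartheta\ge0. \tag{17}
$$

If $\langle F_DP,R\rangle\ge pk$, then $W=F_DP$, because this matrix minimizes the quadratic part and makes the last term vanish.

*Proof of Proposition 3.7.* Take $\kappa=2$ and $F_D=\operatorname{diag}(1,\dots,1,\gamma p|D|/2)\,R$. Then $G_DG_D^\top\succeq(p/2)^2I$, and neighbouring initial gradients differ by $\gamma p/2$ in spectral norm. So (S) holds.

When $|D|=0$, the variable $\langle F_DP,R\rangle$ is almost surely positive and does not depend on $p$. Choose $p$ so that it exceeds $pk$ with probability greater than $\delta$. On that event the last row of $B^\star$ is zero. When $|D|=1$, (17) shows that the last row is almost surely nonzero. No finite $\varepsilon$ is compatible with these two probabilities. $\square$

*Proof of Theorem 3.6.* Put

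$$
p=\tfrac1{49},\quad h=\frac{\kappa\gamma}{98},\quad t=\tfrac12\log\tfrac1\delta,\quad x=17\sqrt{\frac t{rk}},\quad g=\Big\lceil\frac{2x}h\Big\rceil .
$$

Then $21\le t\le r/300$ and $x\le1$. Take $n\ge\max\{g,1/\gamma\}$, admit the datasets with $|D|\le g$, and let $F_D=s_DR$ with $s_D=1+h|D|$.

**The hypotheses hold.** All singular values of $G_D$ equal $s_D+(\kappa-1)/98\ge\kappa/98$, which gives (S). For $m=2r$, apply (F1) with deviation $\sqrt r/8$. This gives

$$
\sigma_k(RP)\ge\frac{\sigma_k(AR^\top)}{\|A\|_2}\ge\frac{3/8}{\sqrt2+9/8}\ge\frac17,
$$

except with probability $\delta_0=2e^{-r/128}\le\delta$. On this event $\langle F_DP,R\rangle\ge k/49$, so

$$
W=s_DRP,\qquad B^\star=s_D\bar B,\qquad\text{where }\bar B=RA^\dagger. \tag{18}
$$

In particular, (N) holds with $\chi=7$. If $\kappa=1$, the loss belongs to case (c) and (18) holds always, for every $m$. The rest of the proof uses only (18) and $m\ge2r$.

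**A concentrated statistic.** Let $\Lambda=\log\det(\bar B\bar B^\top)$, and let $\Lambda_d$ denote the log-determinant of a $\mathcal W_k(d,I)$ matrix. By (4), $\Lambda\overset d=\log\det(RPR^\top)-\Lambda_\nu$. To find the law of the first term, rotation invariance lets us fix $P$ and take $R=(YY^\top)^{-1/2}Y$ with $Y$ standard Gaussian. The determinant then equals $\det(YPY^\top)/\det(YY^\top)$. Hence

$$
\Lambda\overset d=\Lambda_r-\Lambda_m-\Lambda_\nu ,
$$

where the three terms need not be independent.

By (F3), each term is distributed as a sum of $k$ independent logarithms of chi-squared variables, each with at least $r/2$ degrees of freedom. For $d$ degrees of freedom, the second derivative of the cumulant generating function at $y$ is $\sum_{j\ge0}(d/2+y+j)^{-2}$. This is at most $16/r$ when $|y|\le r/8$. So each centered term has cumulant generating function at most $8ky^2/r$ on that range.

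Take $|y|=\sqrt{rt/(8k)}\le r/8$. Each one-sided deviation of size $\sqrt{32kt/r}$ then has probability at most $e^{-t}$. Since $3\sqrt{32}<17$, a union bound gives

$$
\Pr[\Lambda-\mathbb E\Lambda\ge kx]\le3e^{-t},\qquad\Pr[\Lambda-\mathbb E\Lambda\le-kx]\le3e^{-t}.
$$

**Group privacy.** Let $\mathcal S=\{B:\log\det(BB^\top)>\mathbb E\Lambda+kx\}$. When $|D|=0$, the release lies in $\mathcal S$ with probability at most $3e^{-t}+\delta\le4e^{-t}$. When $|D|=g$, we have $\log s_D\ge\log(1+2x)\ge x$, so (18) shifts the statistic by at least $2kx$. The release then lies in $\mathcal S$ with probability at least $1-4e^{-t}$.

Put $v=\kappa\gamma\sqrt{rk}\in[e^{-t/2},1]$. Then $2x/h=3332\sqrt t/v\ge1$, so

$$
g\le6664\sqrt t/v\le6664\sqrt t\,e^{t/2}\le e^t,
$$

using $t\ge21$. In particular, $g\delta\le e^{-t}$. Applying DP along $g$ record changes gives

$$
1-4e^{-t}\le e^{g\varepsilon}(4e^{-t}+g\delta)\le5e^{g\varepsilon-t}.
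$$

Therefore $g\varepsilon\ge t/2$, and $\varepsilon\ge v\sqrt t/13328\ge10^{-5}v\sqrt{\log(1/\delta)}$. $\square$

### 7.9 Proof of the Rounding Guarantee

We prove Proposition 3.8. We may assume $\tau\le h/4$, since otherwise $\delta'>1$. By equivariance, $B(D,A)=B(D,A/\varrho)/\varrho$, where $\varrho=\|A\|_F$ is a chi variable with $rm$ degrees of freedom and is independent of $A/\varrho$.

Condition on $A/\varrho$. A zero entry is at distance $h/2$ from every rounding boundary. The absolute value of a nonzero entry has a density $f(x)\propto x^{-rm-1}e^{-s/x^2}$ for some $s>0$. This density is unimodal, and Stirling's lower bound for the Gamma function gives

$$
xf(x)\le\frac{2(rm/2)^{rm/2}e^{-rm/2}}{\Gamma(rm/2)}\le\sqrt{rm/\pi}.
$$

Its total variation on $[h/4,\infty)$ is therefore at most $8\sqrt{rm/\pi}/h$.

For $j\ge0$, let $I_j$ be the interval of length $h/2$ centered at the boundary $(j+\frac12)h$. The supremum of $f$ on $I_j$ is at most its average plus its variation there. Hence

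$$
\sum_j\sup_{I_j}f\le\frac{2+8\sqrt{rm/\pi}}h\le\frac{7\sqrt{rm}}h .
$$

So each entry is within $\tau$ of a boundary with probability at most $14\sqrt{rm}\,\tau/h$. The rounded versions of $B$ and $\widehat B$ thus differ with probability at most $\delta_1+14rk\sqrt{rm}\,\tau/h$. The rounded $B$ is $(\varepsilon,\delta)$-DP by post-processing. Applying this coupling under both datasets gives $\delta'$. $\square$

### 7.10 Summary of the Proof Chain

Equivariance writes the release as $CM^{-1}$, with $M$ independent of the trained update. This gives the exact law and zero amplification. The deterministic map $A\mapsto AT$ then aligns the initial gradients of two neighbours, at the privacy cost of a non-adaptive sketch. The remaining discrepancy is of order $1/\sqrt m$. It is absorbed by $M$ in Theorem 3.3 and by a change of variables in Theorem 3.5. Finally, the exact law yields a log-determinant test that proves the rate optimal.
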